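# Exact Repair Can Attain the Whole Storage–Bandwidth Tradeoff When Downloads Are Unequal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed storage system replaces a failed node by downloading data from $d$ helpers. If all helpers send the same amount, exact repair is known to be impossible at every interior corner of the cut-set tradeoff. Generalized regenerating codes let cheap helpers send more than expensive ones. This paper asks whether such unequal downloads can remove the penalty for exact repair, in the model where any helper may be assigned any of $d$ prescribed positive downloads.

They can. Let $n>d\ge k\ge3$, where any $k$ of the $n$ nodes must determine the file. Exact repair attains the entire tradeoff if each download is at least $1.46$ times the next. If all consecutive ratios are below $\sqrt2$, no code, linear or not, attains any interior corner. The least number of distinct download sizes with which the entire tradeoff can be attained is exactly $\lceil k/2\rceil$. For $k=3$ we find all downloads that attain the entire tradeoff, and for two classes of helpers we find all attainable corners for every $k$.

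## I. Introduction

A storage system keeps a file alive by rebuilding its nodes as they fail. Dimakis et al. [2] found the tradeoff between the storage per node and the bandwidth of one repair. Their result concerns *functional* repair, in which the newcomer may store something different from what was lost. *Exact* repair is easier to operate, because the code never changes.

With equal downloads, exact repair attains both ends of the tradeoff [3], [4], but none of the corners between them [5]. Tian [6] showed that the loss can persist for arbitrarily large files. He recently determined the exact-repair tradeoff for $k=d$ [7], and proved that the cascade codes of [8] are optimal among linear codes for all parameters [9].

Akhlaghi, Kiani and Ghanavati [1] divided the helpers into a cheap and an expensive class, and downloaded $k'$ times more from each cheap helper. They obtained the functional-repair tradeoff of these *generalized regenerating codes* (GRC). Unequal downloads also arise from unequal link capacities [10]. Li et al. [11] and Patra and Barg [12] reached the minimum-storage end with exact repair, for arbitrary downloads, by stacking codes with equal downloads. As Section V-A shows, stacking cannot reach an interior corner.

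The present study asks whether the imbalance that was introduced in [1] to lower the cost can also make exact repair as efficient as functional repair. We give a construction and a converse for every interior corner, for all $(n,k,d)$ and any number of helper classes. They coincide for two classes and for $k=3$. They also determine how many classes are needed to attain the whole curve. For geometrically decreasing downloads they leave a gap of about 3% in the common ratio.

Section II recalls the cut-set bound, and Section III states the problem and the two main theorems. Sections IV and V treat two classes and many classes. Sections VI and VII give examples and conclusions. The two main proofs are in the Appendix.

## II. Background

### A. Generalized Regenerating Codes

We use the model of [12]. Fix $n>d\ge k\ge3$ and a *profile*
$$\beta_1\ge\beta_2\ge\dots\ge\beta_d>0 .$$
The file has entropy at least $M$. Node $v$ stores a function $W_v$ of it, with $H(W_v)\le\alpha$, and any $k$ nodes determine the file.

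For every node $f$ and every ordered list $h_1,\dots,h_d$ of other nodes, there are messages $S_1,\dots,S_d$ that determine $W_f$. Here $S_j$ is a function of $W_{h_j}$ and $H(S_j)\le\beta_j$. These functions may be nonlinear, and may depend on $f$ and on the whole list.

A tuple $(\alpha,\beta_1,\dots,\beta_d,M)$ is *achievable* if it is a limit of positive multiples of the parameters of such codes. By space sharing, the achievable tuples form a closed convex cone.

Prices may thus change from one repair to the next. Our codes also work if prices are permanently attached to nodes, but our impossibility results use the freedom to reorder the helpers.

### B. The Cut-Set Tradeoff

Put $b_i=\beta_{i+1}+\dots+\beta_d$. Placing a set $Y$ of $i<k$ nodes first in the helper list of $v\notin Y$ gives
$$H(W_v\mid W_Y)\le\min\{\alpha,b_i\}.\tag{1}$$
The chain rule then gives the cut-set bound [12, Theorem II.1]
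$$M\le M^*(\alpha)\triangleq\sum_{i=0}^{k-1}\min\{\alpha,b_i\}.\tag{2}$$
This bound also holds for functional repair. For two classes it is the tradeoff of [1].

For $0\le p\le k-1$, *corner $p$* is the point $\alpha=b_p$, $M=M^*(b_p)$. Corners $0$ and $k-1$ are the minimum-bandwidth and minimum-storage points, called GMBR and GMSR in [1]. The other corners are *interior*.

Both ends are always achievable by stacking, as in [11], [12]. Set $\beta_{d+1}=0$. For each $\delta$, use a code that downloads $\beta_\delta-\beta_{\delta+1}$ from each of the first $\delta$ helpers. Minimum-bandwidth codes with parameters $(n,\min\{k,\delta\},\delta)$ give corner $0$. Minimum-storage codes with parameters $(n,k,\delta)$, $\delta\ge k$, give corner $k-1$. Linear codes of both kinds exist for all these parameters [3], [4].

## III. Problem Formulation and the Proposed Method

Call a profile *lossless* if $M=M^*(\alpha)$ is achievable for every $\alpha>0$. The function $M^*$ is linear between consecutive corners, proportional to $\alpha$ below $b_{k-1}$, and constant above $b_0$. Hence **a profile is lossless if and only if all its interior corners are achievable**. We ask which corners are achievable, and which profiles are lossless.

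A small example shows that lossless profiles exist. Let $k=d=3$, with profile $(2,1,1)$. The only interior corner is $(\alpha,M)=(2,5)$. Give the nodes distinct field elements $z$, and let each store
$$u(z)=m_1+m_2z+m_3z^2,\qquad v(z)=m_4+m_3z+m_5z^2 .$$
To repair $f$, helper $h_1$ sends both its symbols. The other two helpers send their values of $g=u+(z_f+z_{h_1})v$. The newcomer now has three values of the quadratic $g$, so it knows $g$. The leading coefficient of $g$ is
$$m_3+(z_f+z_{h_1})m_5=\frac{v(z_f)-v(z_{h_1})}{z_f-z_{h_1}} .$$
This gives $v(z_f)$, and then $u(z_f)$.

The general construction starts from the symmetric bivariate polynomials that underlie product-matrix codes [3]. It takes several of them, with different degrees, and drops the symmetry in their lowest coefficients. Each node stores its evaluations modulo one common subspace. This subspace couples the polynomials, so that a helper with a small download can cancel interference that the first helpers would otherwise have to report. Component codes are coupled by other means in piggybacked codes [13] and cascade codes [8].

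Write $(a)_+=\max\{a,0\}$. In the next three statements, $1\le p\le k-2$ and $t=p+1$.

**Theorem 1.** *Suppose there are real numbers $x_{c,j}$, for $1\le c\le p$ and $t<j\le d$, such that*
$$0\le x_{c,t+1}\le\dots\le x_{c,d}\quad\text{for all }c,\tag{3}$$
$$\sum_{c=1}^{p}x_{c,j}\le\beta_t-\beta_j\quad\text{for all }j,\tag{4}$$
$$\sum_{j>t}(\beta_j-x_{c,j})_+\le\beta_c-\beta_t\quad\text{for all }c.\tag{5}$$
*Then corner $p$ is achievable. If all $\beta_j$ and $x_{c,j}$ are integers, a linear code with exactly these parameters, counted in field symbols, exists over every sufficiently large finite field.*

Here $x_{c,j}$ is the number of interfering directions that helper $j$ cancels on behalf of helper $c$.

**Theorem 2.** *If corner $p$ is achievable, by linear or nonlinear codes, then for every $1\le q\le p$,*
$$\sum_{i=1}^{q}(q+1-i)(\beta_{t-i}-\beta_t)\ \ge\ \sum_{j>t}\big((q+1)\beta_j-\beta_t\big)_+ .\tag{6}$$

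For $q=1$, condition (6) reads
$$\beta_p-\beta_{p+1}\ \ge\sum_{j=p+2}^{d}(2\beta_j-\beta_{p+1})_+ .\tag{7}$$
Keeping only the first term on the right gives the simple necessary condition
$$\beta_p\ge2\beta_{p+2}.\tag{8}$$

**Corollary 1.** *If $p=1$ or $\beta_{p-1}\ge b_p$, then corner $p$ is achievable if and only if (7) holds.*

*Proof.* Necessity is Theorem 2. For sufficiency, take $x_{p,j}=\beta_t-\beta_j$, and $x_{c,j}=0$ for $c<p$. Then (3) and (4) hold. Condition (5) is (7) when $c=p$, and is $\beta_c\ge b_p$ when $c<p$. ∎

## IV. Scenario A: Two Classes of Helpers

As in [1], let $d_1\ge1$ cheap helpers send $\beta_1$ each, and let $d_2=d-d_1\ge1$ expensive helpers send $\beta_d$ each. Put $k'=\beta_1/\beta_d$.

**Theorem 3.** *For a two-class profile, an interior corner $p$ is achievable if and only if*
$$\big(p=d_1-1\ \text{ and }\ k'\ge d_1\big)\qquad\text{or}\qquad\big(p=d_1\ \text{ and }\ k'\ge d_2\big).$$

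*Proof.* For any other value of $p$ we have $\beta_p=\beta_{p+2}$, which violates (8).

Let $p=d_1-1$, so that $\beta_t=\beta_1$. For $q=p$, condition (6) becomes $0\ge d_2(d_1\beta_d-\beta_1)_+$, which is $k'\ge d_1$. Conversely, if $k'\ge d_1$, then $x_{c,j}=\beta_d$ satisfies (3)–(5).

Let $p=d_1$, so that $\beta_t=\beta_d$. Condition (7) becomes $\beta_1-\beta_d\ge(d_2-1)\beta_d$, which is $k'\ge d_2$. Conversely, if $k'\ge d_2$, then $x_{c,j}=0$ satisfies (3)–(5). ∎

The two cases of [1] therefore behave differently. When $d_1\ge k$, no interior corner is achievable, whatever $k'$ is. When $d_1<k$, one or two become achievable at sharp integer values of $k'$.

### A. Comparison between Exact and Functional Repair Cost

Let $C_1,C_2>0$ be the two prices, so that one repair costs $C_T=C_1d_1\beta_1+C_2d_2\beta_d$. When the prices are far apart, the cheapest operating point is a corner of Theorem 3 over a whole range of storage sizes.

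**Corollary 2.** *Let $2\le d_1<k$ and $\mu=\sum_{i=d_1}^{k-1}(d-i)$. Suppose that*
$$\frac{C_2}{C_1}>\frac{d_1(d_2+\mu)}{d_2},\qquad \frac{(d_2+1)M}{d_1(d_2+1)+\mu}\le\alpha<\frac M{d_1}.$$
*Among the two-class profiles allowed by (2), the cost is minimized only at*
$$\beta_d=\frac{M-d_1\alpha}{\mu},\qquad\beta_1=\alpha-d_2\beta_d.\tag{9}$$
*Exact repair achieves this minimum if and only if $\alpha\ge dM/(d_1d+\mu)$.*

*Proof.* Bound (2) implies
$$\mu\beta_d\ge M-d_1\alpha,\qquad \beta_1+(d_2+\mu)\beta_d\ge M-(d_1-1)\alpha .$$
By the assumption on the prices, $C_T$ is a combination of the two left-hand sides with positive coefficients. Both inequalities are tight exactly at (9). The range of $\alpha$ ensures that $\beta_1\ge\beta_d>0$ there. The point (9) is corner $d_1-1$ of its profile, so it satisfies (2). By Theorem 3 it is achievable exactly when $\beta_1\ge d_1\beta_d$. This is $\alpha\ge d\beta_d$, which is the stated condition. ∎

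## V. Scenario B: Many Classes of Helpers

For small parameters, Corollary 1 identifies all lossless profiles.

**Theorem 4.** *For $k=3$, a profile is lossless if and only if*
$$\beta_1\ge\sum_{j=2}^{d}(2\beta_j-\beta_2)_+ .$$
*For $k=d=4$, it is lossless if and only if (7) holds for $p=1,2$.*

*Proof.* The first claim is Corollary 1 with $p=1$. For the second, (7) with $p=1$ gives $\beta_1\ge2\beta_3\ge b_2$, so Corollary 1 also applies to $p=2$. ∎

For general $k$, call a maximal run of equal entries of the profile a *class*. Let the classes end at positions $D_1<\dots<D_L=d$. Each boundary between classes can make two corners achievable, and no more.

**Theorem 5.** *An interior corner $p$ is achievable only if $p\in\{D_l-1,D_l\}$ for some $l<L$. If the download of each class is at least $d$ times that of the next, then all such interior corners are achievable. Consequently, the least number of classes in a lossless profile is exactly $\lceil k/2\rceil$.*

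*Proof.* The first claim follows from (8).

Assume that consecutive classes have ratio at least $d$. If $p=D_l$, then $\beta_p\ge d\beta_t\ge b_p$, so $x_{c,j}=0$ satisfies (3)–(5). If $p=D_l-1$, then $\beta_j\le\beta_t/d$ for all $j>t$. Take $x_{c,j}=\beta_t/d$. The left side of (5) vanishes, and (4) holds because $p+1\le d$.

By (8), a lossless profile has no three equal entries among $\beta_1,\dots,\beta_k$. It therefore has at least $\lceil k/2\rceil$ classes. Conversely, take $L=\lceil k/2\rceil$ and $D_l=2l$ for $l<L$, with ratio $d$ between classes. This covers every interior corner, since $2L-2\ge k-2$. ∎

A ratio as large as $d$ is unnecessary when every helper has its own class.

**Theorem 6.** *The following hold for all $n>d\ge k\ge3$.*

1. *If $\beta_i\ge1.46\,\beta_{i+1}$ for all $i<d$, the profile is lossless.*
2. *If $\beta_i<\sqrt2\,\beta_{i+1}$ for all $i<d$, no interior corner is achievable.*
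3. *Every lossless profile satisfies $\beta_1\ge2^{\lfloor(k-1)/2\rfloor}\beta_k$.*

*Proof.* Parts 2 and 3 follow from (8).

For part 1, fix an interior corner $p$ and scale so that $\beta_t=1$. Then $\beta_{t-i}\ge1.46^{\,i}$ and $\beta_{t+l}\le1.46^{-l}$. For $l=1,2,3,4$, the numbers $1.46^{-l}$ are below $0.685$, $0.470$, $0.322$ and $0.221$. Their sum over all $l\ge1$ is below $2.174$.

Choose $x_{c,t+l}$ from the following table, omitting indices that do not exist.

| $c$ | $l=1$ | $l=2$ | $l=3$ | $l\ge4$ | left side of (5), at most | right side of (5), at least |
|---|---|---|---|---|---|---|
| $p$ | 0.315 | 0.385 | 0.385 | 0.385 | $0.370+0.085$ | 0.46 |
| $p-1$ | 0 | 0.145 | 0.290 | 0.290 | $0.685+0.325+0.032$ | 1.13 |
| $p-2$ | 0 | 0 | 0 | 0.100 | $2.174-0.100$ | 2.11 |
| $\le p-3$ | 0 | 0 | 0 | 0 | $2.174$ | 3.54 |

The chosen values are nondecreasing in $l$, which is (3). Their column sums are $0.315$, $0.530$, $0.675$ and $0.775$. Each is at most $1-1.46^{-l}$, which gives (4). The last two columns give (5). Theorem 1 now applies. ∎

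### A. Comparison between the Proposed Codes and Stacked Codes

No stack of equal-download codes attains an interior corner, even if its components are optimal. Suppose component $\lambda$ stores $\alpha_\lambda$ and downloads $y_\lambda$ from each of $\delta_\lambda$ helpers. Then
$$\sum_\lambda\alpha_\lambda\le\alpha,\qquad\sum_\lambda(\delta_\lambda-i)_+y_\lambda\le b_i .$$
Adding the cut-set bounds of the components gives
$$M\le\sum_{i=0}^{k-1}\sum_\lambda\min\{\alpha_\lambda,(\delta_\lambda-i)_+y_\lambda\}\le M^*(\alpha).$$
At corner $p$, equality must hold throughout. The term $i=p$ forces $\alpha_\lambda=(\delta_\lambda-p)_+y_\lambda$ for every $\lambda$. The term $i=k-1$ forces some component to have $\delta_\lambda\ge k$ and $y_\lambda>0$. That component would attain its own interior corner $p$ with equal downloads, contrary to (8).

## VI. Numerical Results

Consider first the example $(n,k,d_1,d_2)=(15,5,4,10)$ of [1]. Theorem 3 shows that corners 1 and 2 are never achievable, and that corner 3 is achievable exactly when $k'\ge4$. For $k'=4$, the code stores a file of 66 symbols with 14 symbols per node. Each cheap helper sends four symbols, and each expensive helper sends one.

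In the same example, Corollary 2 applies when $C_2/C_1>8$ and $11M/54\le\alpha<M/4$. In this range, exact repair is as cheap as functional repair precisely when $\alpha\ge7M/33$, about 6% above the minimum storage $M/5$.

For $(n,k,d)=(15,5,14)$, a lossless profile needs three classes. The profile
$$(8,8,4,4,\underbrace{1,\dots,1}_{10})$$
is lossless, as the next table verifies. The last column shows the file size obtained by space sharing between the two ends.

| $p$ | $\alpha$ | $M=M^*(\alpha)$ | choice in Theorem 1 | space sharing |
|---|---|---|---|---|
| 0 | 34 | 102 | (GMBR) | 102 |
| 1 | 26 | 94 | $x_{1,j}=4$ | 84.7 |
| 2 | 18 | 78 | $x_{c,4}=0$; $x_{c,j}=1$ for $j\ge5$ | 67.3 |
| 3 | 14 | 66 | $x_{c,j}=1$ | 58.7 |
| 4 | 10 | 50 | (GMSR) | 50 |

## VII. Conclusion

The gap between exact and functional repair depends on how the download is divided among the helpers. With two classes, it closes at no more than two interior corners, and the thresholds for $k'$ are the two class sizes. With $\lceil k/2\rceil$ suitably separated classes, and no fewer, it closes along the whole curve.

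Theorems 1 and 2 do not coincide for every profile. In particular, the least ratio that makes geometric profiles lossless for all $(n,k,d)$ has only been located in $[\sqrt2,\,1.46]$. We have also not determined the exact-repair tradeoff where it falls below the cut-set bound.

## VIII. Appendix

### Proof of Theorem 1

Conditions (3)–(5), together with the ordering of the profile, define a rational polyhedral cone in the variables $(\beta,x)$. Its rational points are dense, and the corner depends continuously on $\beta$. By scaling and closure, it suffices to treat integers.

**The storage space.** Let $\mathbb F$ be a large finite field, and give the nodes distinct elements $z_v\in\mathbb F$. Put $w=\beta_t$. Let $e_1,\dots,e_w$ be the unit vectors of $\mathbb F^w$, and let $E_r$ be the span of the first $r$ of them.

For $1\le s\le w$, put $\delta_s=\max\{j:\beta_j\ge s\}$, so that $\delta_s\ge t$. For $t\le j\le d$ we have $\delta_s\ge j$ if and only if $s\le\beta_j$. Hence
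$$\sum_{s=1}^w(\delta_s-i)_+=b_i\qquad(p\le i<d).\tag{10}$$

Let $\mathcal U$ be the space of vectors $(u_1(Y),\dots,u_w(Y))$ of polynomials with $\deg u_s<\delta_s$. Let $\mathcal U_0\subseteq\mathcal U$ consist of the vectors of degree less than $t$.

For a set $A$ of $t$ nodes, let $\ell_a^A(Y)$, $a\in A$, be the Lagrange basis on the points $z_a$. Choose a linear map $\phi:\mathcal U_0\to\mathbb F^w$ with the following property.

> **(P)** For every set $A$ of $t$ nodes and all integers $r_a\ge0$ with $\sum_{a\in A}r_a\le w$, the vectors $\phi(\ell^A_ae_s)$, for $a\in A$ and $s\le r_a$, are linearly independent.

For fixed $A$, the vectors $\ell_a^Ae_s$ form a basis of $\mathcal U_0$. Each requirement in (P) therefore follows from the nonvanishing of a minor that is a nonzero polynomial in the entries of $\phi$. There are finitely many requirements, so $\phi$ exists when $\mathbb F$ is large enough.

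Taking one $r_a=w$ shows that $\phi$ is onto. Put $\mathcal N=\ker\phi$, which has dimension $(t-1)w$. By (10),
$$\dim(\mathcal U/\mathcal N)=tw+b_t-(t-1)w=b_p=\alpha .$$

**Encoding.** Let $\mathcal G$ be the space of vectors $G=(G_1,\dots,G_w)$, where
$$G_s(X,Y)=\sum_{0\le i,j<\delta_s}g^s_{ij}X^iY^j$$
and
$$g^s_{ij}=g^s_{ji}\ \text{ if }\max\{i,j\}\ge t,\qquad g^s_{ij}=0\ \text{ if }\min\{i,j\}\ge k.\tag{11}$$
Node $v$ stores the class of $G(z_v,Y)$ in $\mathcal U/\mathcal N$.

The subspace $\mathcal G_0=\{\sum_{i<t}X^i\nu_i(Y):\nu_i\in\mathcal N\}$ of $\mathcal G$ is stored as zero at every node. The file is a uniform element of $\mathcal G/\mathcal G_0$. Counting the free coefficients in (11) and using (10), we get
$$\dim(\mathcal G/\mathcal G_0)=t^2w+tb_t+\sum_{i=t}^{k-1}b_i-t(t-1)w=t\alpha+\sum_{i=t}^{k-1}b_i=M^*(\alpha).$$

**Reconstruction.** Suppose $G(z_v,Y)\in\mathcal N$ for $k$ nodes $v$. We show that $G\in\mathcal G_0$.

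For $j\ge t$, the coefficient of $Y^j$ in $G_s$ is a polynomial in $X$ with $k$ roots. If $j\ge k$, its degree is less than $k$ by (11), so it is zero. By symmetry, $g^s_{ij}=0$ whenever $i\ge k$. The same root count now applies to $t\le j<k$.

Using symmetry again, $G$ has degree less than $t$ in both variables. Interpolation in $X$ at $t$ of the $k$ nodes gives $G\in\mathcal G_0$.

**Repair messages.** Let $f$ fail, with helpers $h_1,\dots,h_d$. Put
$$T=\{f,h_1,\dots,h_t\},\qquad A=\{f,h_1,\dots,h_p\}.$$
For $a\in T$, let $\Pi_a(Y)=\prod_{b\in T\setminus\{a\}}(Y-z_b)$, which has degree $t$. Divide with remainder:
$$G(z_a,Y)=\Pi_a(Y)Q_a(Y)+R_a(Y),\qquad R_a\in\mathcal U_0 .$$
Adding an element of $\mathcal N$ to the left side changes neither $Q_a$ nor $\phi(R_a)$. Node $a$ can therefore compute both.

Expand $Q_a$ in the Newton basis of the remaining helpers:
$$Q_a(Y)=\sum_{j=t+1}^{d}q_{a,j}\prod_{t<i<j}(Y-z_{h_i}).\tag{12}$$
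Component $s$ of $Q_a$ has degree less than $\delta_s-t$. So component $s$ of $q_{a,j}$ vanishes unless $j\le\delta_s$. That is, $q_{a,j}\in E_{\beta_j}$.

For $a\in A$, define $\Lambda_a:\mathbb F^w\to\mathbb F^w$ by $\Lambda_au=\phi(\ell_a^Au)$. By (4) and (P), for each $j>t$ there is a linear map $\Gamma_j:\mathbb F^w\to E_{\beta_j}$ such that
$$\Gamma_j\Lambda_{h_c}=0\ \text{ on }E_{x_{c,j}}\ \ (c\le p),\qquad\Gamma_j\Lambda_f=\mathrm{id}\ \text{ on }E_{\beta_j}.\tag{13}$$

The messages are as follows.

- For $c\le p$, helper $h_c$ sends $\phi(R_{h_c})$. For each $j>t$, it also sends the components $s$ of $q_{h_c,j}$ with $x_{c,j}<s\le\beta_j$. By (5), this is at most $\beta_c$ symbols.
- Helper $h_t$ sends $\phi(R_{h_t})$, which is $\beta_t$ symbols.
- For $j>t$, helper $h_j$ sends the $\beta_j$ symbols
$$\Gamma_j\sum_{a\in A}\Lambda_aG(z_{h_j},z_a).\tag{14}$$

Message (14) depends only on the stored class, because $\sum_{a\in A}\Lambda_a\nu(z_a)=\phi(\nu)=0$ for $\nu\in\mathcal N$.

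**Correctness of repair.** By linearity, it suffices to show that $f$ stores zero whenever all messages are zero.

In that case $R_{h_c}\in\mathcal N$ for all $c\le t$. Subtract from $G$ the element of $\mathcal G_0$ that equals $R_{h_c}(Y)$ at $X=z_{h_c}$ for each $c\le t$. This changes no stored content and no message. We may thus assume that $R_{h_c}=0$, so that
$$G(z_{h_c},z_b)=0\qquad(c\le t,\ b\in T\setminus\{h_c\}).\tag{15}$$

By (11), the difference $G(X,Y)-G(Y,X)$ has degree less than $t$ in each variable. It vanishes on the grid $\{z_{h_1},\dots,z_{h_t}\}^2$: trivially on the diagonal, and by (15) elsewhere. Hence $G$ is symmetric.

Symmetry and (15) give $G(z_f,z_{h_c})=0$ for all $c\le t$, so $R_f=0$ as well. Consequently, for $a\in A$ and $j>t$,
$$G(z_{h_j},z_a)=G(z_a,z_{h_j})=\Pi_a(z_{h_j})\,Q_a(z_{h_j}),\qquad\Pi_a(z_{h_j})\ne0 .$$

For $c\le p$, the zero message of $h_c$ gives $q_{h_c,i}\in E_{x_{c,i}}$ for all $i>t$. Only the terms of (12) with index at most $j$ contribute at $Y=z_{h_j}$. So (3) gives $Q_{h_c}(z_{h_j})\in E_{x_{c,j}}$. By (13), the terms $a\ne f$ of (14) vanish, and we are left with
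$$\Gamma_j\Lambda_fQ_f(z_{h_j})=0\qquad(j>t).$$

Suppose inductively that $q_{f,i}=0$ for $t<i<j$. Then $Q_f(z_{h_j})$ is $q_{f,j}\in E_{\beta_j}$ multiplied by a nonzero scalar, and (13) gives $q_{f,j}=0$. Thus $Q_f=0$. Since also $R_f=0$, node $f$ stores zero. ∎

### Proof of Theorem 2

As in [5], we begin with the equalities forced by the cut-set bound, and then compare what one helper sends to different newcomers.

Take a sequence of codes whose scaled parameters tend to corner $p$. There are finitely many node and message variables. Along a subsequence, the scaled entropies of all sets of these variables converge. Denote the limit by $H$. It satisfies the Shannon inequalities and the storage, download and repair constraints, and any $k$ nodes have joint entropy at least $M$.

Since (2) is tight, every term in its chain-rule proof is tight, for every ordering of every $k$ nodes. So (1) always holds with equality. In particular, for $v\notin Y$,
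$$H(W_v\mid W_Y)=\begin{cases}\alpha,&|Y|\le p,\\ b_t=\alpha-\beta_t,&|Y|=t.\end{cases}\tag{16}$$
The second case uses $t\le k-1$.

Choose a set $A$ of $t$ nodes, distinct nodes $h_t,\dots,h_d$ outside it, and distinct nodes $a_0,\dots,a_q\in A$. For each $l$, repair $a_l$ with the following helper list. Positions $t,\dots,d$ hold $h_t,\dots,h_d$. Positions $1,\dots,p$ hold $A\setminus\{a_l\}$, with $a_m$ in position $t-(m-l)$ for every $m>l$.

Let $S_j^l$ be the message of $h_j$ in this repair. Put
$$\Sigma^l=(S^l_j)_{j>t},\qquad V_l=(W_{A\setminus\{a_l\}},W_{h_t}).$$
Fix $J\subseteq\{t+1,\dots,d\}$, and write $S^l_J=(S_j^l)_{j\in J}$.

**Step 1: an upper bound on all the messages together.** Given $W_{A\setminus\{a_l\}}$, the messages $(S_t^l,\Sigma^l)$ determine $W_{a_l}$. Their entropy is at most $b_p=\alpha$. Hence, by (16),
$$H(S^l_t,\Sigma^l\mid W_A)=H(S^l_t,\Sigma^l\mid W_{A\setminus\{a_l\}})-H(W_{a_l}\mid W_{A\setminus\{a_l\}})\le0 .$$
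So $(S_j^0,\dots,S_j^q)$ is determined by $W_A$, and also by $W_{h_j}$. Its entropy is therefore at most $I(W_{h_j};W_A)$, which equals $\beta_t$ by (16). Summing over $j\in J$ gives
$$H(S_J^0,\dots,S_J^q)\le|J|\beta_t.\tag{17}$$

**Step 2: the messages for $a_m$ have full entropy given $V_m$.** The pair $(V_m,\Sigma^m)$ determines $W_{a_m}$, and $V_m$ consists of $t$ other nodes. By (16),
$$H(\Sigma^m\mid V_m)\ge b_t=\sum_{j>t}\beta_j .$$
The messages with $j\notin J$ contribute at most $\beta_j$ each, so
$$H(S_J^m\mid V_m)\ge\sum_{j\in J}\beta_j.\tag{18}$$

**Step 3: the earlier messages have little entropy given $V_m$.** Let $l<m$, and put $Y=(A\setminus\{a_l,a_m\})\cup\{h_t\}$. Then $|Y|=p$ and $V_m=(W_Y,W_{a_l})$.

Let $S$ be the message of $a_m$ in the repair of $a_l$. The variables $(W_Y,S,\Sigma^l)$ determine $W_{a_l}$. Therefore
$$
\begin{aligned}
H(S_J^l\mid V_m)&\le H(S,\Sigma^l\mid W_Y,W_{a_l})\\
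&=H(S,\Sigma^l\mid W_Y)-H(W_{a_l}\mid W_Y)\\
&\le\beta_{t-(m-l)}+b_t-\alpha\\
&=\beta_{t-(m-l)}-\beta_t .
\end{aligned}\tag{19}
$$

**Step 4: combining the bounds.** Apply the chain rule to (17), and condition its $m$-th term additionally on $V_m$. With (18) and (19), this gives
$$
\begin{aligned}
|J|\beta_t&\ge\sum_{m=0}^qH\big(S_J^m\mid S_J^0,\dots,S_J^{m-1},V_m\big)\\
&\ge\sum_{m=0}^q\Big(H(S_J^m\mid V_m)-\sum_{l<m}H(S_J^l\mid V_m)\Big)\\
&\ge(q+1)\sum_{j\in J}\beta_j-\sum_{i=1}^q(q+1-i)(\beta_{t-i}-\beta_t).
\end{aligned}
$$
The last line uses the fact that exactly $q+1-i$ pairs $l<m$ have $m-l=i$. Taking $J=\{j>t:(q+1)\beta_j>\beta_t\}$ yields (6). ∎
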